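# Finding the Nearest Time Series under the Global Alignment Kernel: Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust training for time series can measure perturbations by the global alignment kernel (GAK) distance, a smoothed form of dynamic time warping (DTW) also known as soft-DTW. A series need not be nearest to itself in this distance. We ask how hard it is to find the series that is. The problem is the inner maximization of GAK-based robust training for a constant classifier, and it is also the soft-DTW barycenter problem for a single input.

We prove that, with the absolute-value local cost, it is NP-hard for one univariate binary series of length $T$, at bandwidth $\nu=T^\alpha$ for every fixed rational $\alpha>0$. For series with four values, even additive error $\nu T^{1-\delta}$ is NP-hard to achieve. We also give a polynomial-time algorithm with additive error $O(\nu T(\log\log T)^2/\log T)$, which extends to linear losses. Under the Exponential Time Hypothesis (ETH), the best error achievable in polynomial time is therefore $\nu T/(\log T)^{\Theta(1)}$.

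## Introduction

Classifiers for sensor signals should tolerate small distortions in both amplitude and timing. The RO-TS framework of Belkhouja, Yan, and Doppa (2022a) trains for this with an adversary that replaces an input $x$ by a series $y$ and pays the GAK distance between them. GAK sums over all alignments, whereas DTW keeps only the best one. RO-TS prefers GAK partly because the sum suits gradient methods. Its convergence analysis assumes a Polyak–Łojasiewicz (PL) condition, under which the adversary reaches a global optimum.

Consider this adversary when the classifier is constant. Its only remaining task is to make the distance small. Under DTW it simply returns $y=x$. Under GAK this can be suboptimal, because a different series may have more good alignments with $x$. Our question is: *can the series nearest to a given series in GAK distance be found efficiently?*

Unless P = NP it cannot, even approximately. Averaging under DTW is known to be NP-hard when the number of series grows, and polynomial for any fixed number of series. Smoothing makes one series enough.

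**Contributions.**

- We prove that finding the GAK-nearest series is NP-hard for a single univariate binary input, at every polynomial bandwidth.
- We rule out additive error $\nu T^{1-\delta}$ unless P = NP, and additive error $\nu T/\log^{c_0}T$ for some constant $c_0$ under ETH.
- We give an approximation scheme that matches the latter bound up to the exponent of the logarithm. Its simplest case solves the DTW version exactly.

## Problem Setup and Formulation

Series are real-valued and indexed from $0$. An alignment $\pi$ of $x$ and $y$ is a path of cells $(i,j)$ from $(0,0)$ to the pair of last indices, with steps $(1,0)$, $(0,1)$ and $(1,1)$. We call $i$ the row, $j$ the column and $i-j$ the offset of a cell. Let $\mathcal A$ be the set of alignments and $\nu>0$ the bandwidth. As in RO-TS with one channel,

$$d_\pi(x,y)=\sum_{(i,j)\in\pi}|x_i-y_j|,\qquad k(x,y)=\sum_{\pi\in\mathcal A}e^{-d_\pi(x,y)/\nu},\qquad D_{\rm GAK}=-\nu\log k,$$

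and $D_{\rm DTW}=\min_\pi d_\pi$. Both distances can be evaluated by dynamic programming.

**The inner problem.** Let $x\in[\mathrm{lo},\mathrm{hi}]^T$. For a linear loss, with the penalty coefficient absorbed into the weights $w$, the adversary solves

$$\max_{y\in[\mathrm{lo},\mathrm{hi}]^T}\ \langle w,y\rangle-D_{\rm GAK}(x,y).\tag{1}$$

Our lower bounds concern $w=0$. Proposition 1 below shows that the box is then irrelevant, and the problem becomes

$$D^*(x)=\min_{y\in\mathbb R^T}D_{\rm GAK}(x,y).\tag{2}$$

Thus $D^*(x)$ is the smallest radius at which the GAK ball around $x$ is nonempty.

**An example.** Let $x=(0,1,0)$ and $q=e^{-1/\nu}$. Then $k(x,x)=1+4q+8q^2$ and $k(x,(0,0,0))=8q+4q^2+q^3$. At $q=1/2$ these equal $5$ and $41/8$, so the zero series is nearer to $x$ than $x$ is.

## Tiling Algorithmic Framework

We first reduce the problem to finitely many values. We then replace the global sum over alignments by a product of local sums.

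### Candidate Values

For a nonempty index set $I$, let $X_I=\{x_i:i\in I\}\cup\{\mathrm{lo},\mathrm{hi}\}$. We write $X$ when $I$ contains all indices.

**Proposition 1.** *Let $\psi(t)=e^{\omega t}\sum_s c_s\exp\big(-\nu^{-1}\sum_{i\in I_s}|x_i-t|\big)$ be a finite sum with $c_s\ge0$ and $I_s\subseteq I$. Its maximum on $[\mathrm{lo},\mathrm{hi}]$ is attained in $X_I$. If $\omega=0$, its maximum on $\mathbb R$ is attained at some $x_i$ with $i\in I$.*

*Proof.* Between consecutive points of $X_I$, every exponent is affine in $t$, so $\psi$ is convex. If $\omega=0$, moving $t$ toward the range of the $x_i$ from outside cannot decrease $\psi$. ∎

Applying this to one coordinate at a time shows that (2) has a minimizer that uses only values of $x$.

### The Tiling Algorithm

Fix an integer $B\ge1$. A *tile* is a rectangle $I\times J$ of the grid with $|I|,|J|\le B$. A *tiling* $\mathcal T$ is a sequence of tiles from $(0,0)$ to $(T-1,T-1)$, in which each tile begins one step after the last cell of its predecessor. Put

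$$k_{\mathcal T}(x,y)=\prod_{I\times J\in\mathcal T}k(x_I,y_J).$$

Algorithm 1 maximizes $\langle w,y\rangle+\nu\log k_{\mathcal T}(x,y)$ jointly over $y$ and $\mathcal T$.

> **Algorithm 1: Tiling**
>
> **Input:** $x$, $w$, $\nu$, $[\mathrm{lo},\mathrm{hi}]$ and the tile size $B$.
>
> 1. Create a state $(i,j,t)$ for each cell $(i,j)$ and each $t\in X$. Add a source at $(-1,-1)$.
> 2. From each state, enumerate the tiles $I\times J$ that begin one step after $(i,j)$.
> 3. For each tile, enumerate the vectors $y_J$ with first and last entries in $X$ and all other entries in $X_I$. Require $y_j=t$ if $j\in J$.
> 4. For each such vector, add an arc to $(\max I,\max J,y_{\max J})$ of weight $\nu\log k(x_I,y_J)+\sum_{j'\in J,\,j'>j}w_{j'}y_{j'}$.
> 5. **Return** the series along a heaviest path from the source to a state at $(T-1,T-1)$.

## Theoretical Analysis

**Summary of results.** Theorem 1 shows that exact optimization is hard. Theorems 2 and 3 locate the accuracy achievable in polynomial time. The proofs are in the Appendix.

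### Main Results

**Theorem 1.** *Fix a rational $\alpha>0$ and let $\nu=T^\alpha$. Given $x\in\{0,1\}^T$ and a rational $r$, it is NP-hard to decide whether $D^*(x)\le r$. Finding a minimizer in (2) is also NP-hard.*

**Remark 1.** The theorem covers the orders $\sqrt T$ and $T$ suggested by the two bandwidth rules of RO-TS. It extends to any number of channels and any Minkowski exponent by adding zero channels. It does not contradict the convergence theorem of RO-TS, which is conditional. It does show that no such guarantee for the inner problem can hold on all inputs with polynomially bounded constants, unless NP ⊆ BPP.

**Theorem 2.** *Let $\nu=1$ and let $x$ take four rational values.*

1. *For every fixed $\delta\in(0,1)$, approximating $D^*(x)$ within additive error $T^{1-\delta}$ is NP-hard.*
2. *Under ETH, there is a constant $c_0$ such that no polynomial-time algorithm achieves additive error $T/\log^{c_0}T$.*

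**Theorem 3.** *Algorithm 1 uses $(B+2)^BT^{O(1)}$ arithmetic operations, counting $\exp$ and $\log$. Its output is within*

$$\nu\lceil 2T/B\rceil\log(3B^2)$$

*of the optimum of (1). For $B=1$, it exactly solves (1) with $D_{\rm DTW}$ in place of $D_{\rm GAK}$.*

**Remark 2.** Proposition 1 of Belkhouja, Yan, and Doppa (2022a) shows that substituting DTW for GAK loses at most $\nu\log|\mathcal A|=\Theta(\nu T)$. Taking $B\approx\log T/\log\log T$ improves this to $O(\nu T(\log\log T)^2/\log T)$ in polynomial time. Rescaling $x$ transfers Theorem 2 to any $\nu$. So under ETH, no polynomial-time method improves on the DTW guarantee by more than a polylogarithmic factor.

**Idea of the reduction.** To first order in $1/\nu$, each $y_j$ follows a weighted majority vote of nearby entries of $x$. We construct $x$ so that exactly $n$ votes are tied and all others are decisive. The second-order term then chooses the $n$ tied entries.

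The tied columns are far enough apart to read disjoint windows of $x$. They are also close enough that a random alignment reads all these windows at nearly the same offset. The second-order term is therefore the Gram matrix of the windows, and we make it encode a graph.

## Related Work

**Averaging under DTW.** Bulteau, Froese, and Niedermeier (2020) and Buchin, Driemel, and Struijs (2020) proved that computing DTW means is NP-hard. These are the closest hardness results we know, and they use an unbounded number of series. The former also works with shifts of patterns, through a circular string problem. For a fixed number of series, Brill et al. (2019) gave an exact polynomial-time dynamic program with squared cost. The case $B=1$ of Algorithm 1 follows the same principle of optimizing values and alignments together.

**Smoothed alignment.** GAK is due to Cuturi et al. (2007). Cuturi and Blondel (2017) introduced soft-DTW barycenters, noted their nonconvexity, and computed them by local descent. Blondel, Mensch, and Vert (2021) showed that soft-DTW is not minimized at equality and proposed a debiased divergence. For squared cost, Cho and Jang (2026) showed that even this divergence can prefer a distorted series. We study the uncorrected distance used by RO-TS, and we know of no earlier NP-hardness result for minimizing it. Attacks under DTW itself are studied by Belkhouja, Yan, and Doppa (2022b).

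**Sums over paths.** Finding the most probable string of a hidden Markov model is NP-hard, although finding the most probable path is easy (Lyngsø and Pedersen 2002). That reduction is free to design the state graph. Here the graph is the full alignment grid, and only one series can be chosen. Our use of second-order interactions is similar in spirit to the perturbation gadgets of Kempe, Kitaev, and Regev (2006).

## Conclusions

For univariate series and linear losses, replacing DTW by GAK turns a polynomial-time inner problem into an NP-hard one. Under ETH, we determined its approximability up to the exponent of a logarithm.

These are worst-case results. The reduction has a large polynomial blow-up, and we make no empirical claim about benchmark data. The squared local cost remains open, as does the case where both the alphabet and $\nu$ are fixed.

## Appendix A. Details of the Construction

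We reduce from unweighted Max-Cut, which is NP-hard (Garey, Johnson, and Stockmeyer 1976). Let $G=(\{1,\dots,n\},E)$ have at least one edge, and let $\mathrm{MC}(G)$ be its maximum cut size. We assume that $n$ is sufficiently large.

**Encoding the graph.** Choose a power of two $H\in[n^3,2n^3)$. Let $\mathsf H_1,\dots,\mathsf H_n$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $H$. They are orthogonal and have sum zero.

Put $K=H|E|+1$. We build vectors $v_1,\dots,v_n\in\{\pm1\}^K$, indexed from $0$, with one block per edge. In the block of an edge $\{a,b\}$ with $a<b$, every vertex receives its own Hadamard row, except that $b$ receives $-\mathsf H_a$. The last coordinate of every vector is $1$. Then each $v_a$ has mean $1/K$, and

$$\langle v_a,v_b\rangle=1-H\cdot\mathbf 1[\{a,b\}\in E]\qquad(a\ne b).\tag{3}$$

**Parameters.** Put $m=(2K)^{200}$, so that $K<m^{0.005}$ and $n<m^{0.002}$. The construction accepts any integers $M$ and $1/\epsilon$ with

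$$m\le M\le m^c,\qquad m^{-c}\le\epsilon\le m^{-3},$$

where $c$ is a fixed constant. The series will have length $M+1$. Implied constants may depend on $c$, and *negligible* means $m^{-\omega(1)}$.

Let $g$ be the centered Gaussian density of variance $\tau^2=\sqrt2\,\frac m2\big(1-\frac m{2M}\big)\asymp m$. The other scales are as follows.

| Variable | Definition |
|---|---|
| Slot length | $\ell=m^{0.35}$ |
| Window radius | an integer $W$ within $1$ of $\tau\sqrt{0.2\log m}$ |
| Margin radius | $V=m^{0.51}$ |
| Free columns | $j_a=m/2+4aV$ for $1\le a\le n$ |
| Central indices | those within $m^{0.52}$ of $m/2$ |

The *window* of $a$ is the set $|i-j_a|\le W$, and its *margin* is the set $W<|i-j_a|\le V$. All windows and margins lie within $m^{0.52}/2$ of $m/2$. The choice of $W$ gives

$$g(W)\asymp m^{-0.6},\qquad g(u)\sim g(W)\ \text{ for }|u-W|\le2\ell,\qquad \sum_{|u|\ge W-\ell}g(u)=O(m^{-0.1}).\tag{4}$$

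**The series.** Put $\chi_{j_a}=0$, and $\chi_i=(-1)^{\#\{a:\,j_a<i\}}$ for all other integers $i$. The *initial* series has

$$\sigma_{j_a}=1,\qquad \sigma_{j_a+u}=\chi_{j_a+u}\;v_a\big(\lfloor|u|/\ell\rfloor\bmod K\big)\quad(0<|u|\le W),$$

and $\sigma_i=\chi_i$ elsewhere. A series is *admissible* if it arises from the initial one by flipping the signs of at most $2n\ell$ entries, all in margins. We use indices outside $[0,M]$ only in convolutions with $g$.

**Random alignments.** Let $\pi$ be a uniformly random alignment from $(0,0)$ to $(M,M)$. Write $I_{ij}=\mathbf 1[(i,j)\in\pi]$ and $p_{ij}=\mathbb EI_{ij}$, so that $p_{ij}=p_{ji}$. For $\eta\in\{-1,0,1\}^{M+1}$, define

$$S_j=\sum_i\sigma_iI_{ij},\qquad U_\eta=\sum_{(i,j)\in\pi}(\sigma_i\eta_j-1)=\sum_j\eta_jS_j-|\pi|,\qquad Z(\eta)=\mathbb Ee^{\epsilon U_\eta}.$$

Finally, put $h_j=\mathbb ES_j$ and $\beta_a=\mathbb E[S_{j_a}U_\chi]$. The number $h_j$ is the vote in column $j$, and $\epsilon\beta_a$ is its second-order correction in a free column.

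## Appendix B. Proofs

Let $\rho=\sqrt2-1$ and $\kappa=1/(1-\rho)$. We state five lemmas, derive the theorems from them, and then prove the lemmas.

**Lemma 1.** *The random alignment has the following properties.*

*(a) There is an event $\mathcal G$, whose complement has negligible probability, on which:*

- *all cells with $j\le m$ have $|i-j|\le V/2$;*
- *every row and column has at most $\log^2m$ cells;*
- *the central columns contain $O(m^{0.52})$ cells, whose offsets differ pairwise by at most $m^{0.27}$.*

*(b) Let $e_{ij}=p_{ij}-\kappa g(i-j)$. For central $j$,*

$$\max_i|e_{ij}|=O(m^{-0.98}),\qquad\sum_i|e_{ij}|=O(m^{-0.47}),\qquad\sum_i|e_{i,j+1}-e_{ij}|=O(m^{-0.97}).$$

*(c) Let $i,j$ be central. Let $\Lambda$ count the cells of $\pi$ in a fixed row other than $i$, or in a fixed column other than $j$. Then $\mathbb E[I_{ij}\Lambda]=\kappa p_{ij}+O(1/m)$.*

*(d) For central $i,j$, we have $p_{i\pm1,j}\ge p_{ij}/2$.*

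All our random variables are polynomially bounded in $m$, so the complement of $\mathcal G$ contributes negligibly to their expectations.

Call $\eta$ *tame* if it agrees with $\chi$ at all noncentral indices. For admissible $\sigma$, on $\mathcal G$, every cell in a noncentral column has $\sigma_i=\chi_j$. For $j\le m$ this follows from the offset bound, and for $j>m$ from the monotonicity of $\pi$. Therefore

$$|U_\eta|=O(m^{0.52})\quad\text{on }\mathcal G,\text{ for every tame }\eta.\tag{5}$$

In particular, $\beta_a=O(m^{0.53})$.

**Lemma 2.** *An admissible $\sigma$ with $|h_{j_a}+\epsilon\beta_a|\le\epsilon m^{-0.07}$ for all $a$ can be computed in polynomial time.*

**Lemma 3.** *Let $\sigma$ be admissible, with $|h_{j_a}|\le1/m$ for all $a$. Then $\chi_jh_j\ge m^{-0.51}$ for every central column $j$ that is not free.*

**Lemma 4.** *For admissible $\sigma$ and $a\ne b$,*

$$\mathbb E[S_{j_a}S_{j_b}]=(-1)^{a+b}\frac{\kappa^2}{K}\langle v_a,v_b\rangle+O(m^{-0.07}).$$

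**Lemma 5.** *Let $\nu=1$, $\xi\in\{\pm m^{-3}\}^{m+1}$ and $T=R(m+1)$. Let $x$ be the concatenation of $R$ blocks that alternate between $\xi$ and $\xi+4T$. Then $|D^*(x)-RD^*(\xi)|\le1$.*

### B.1 Proof of Theorem 1

Take $\sigma$ from Lemma 2. Since $\beta_a=O(m^{0.53})$, it satisfies the hypothesis of Lemma 3. We first maximize $Z$ over $\{\pm1\}^{M+1}$.

**Noncentral columns.** Resetting the noncentral entries of $\eta$ to those of $\chi$ cannot decrease $U_\eta$ on $\mathcal G$. Since $U_\eta\le0$, this decreases $Z$ by at most a negligible amount. We may therefore restrict to tame $\eta$. For these, (5) and $\epsilon\le m^{-3}$ give

$$Z(\eta)=1+\epsilon\,\mathbb EU_\eta+\tfrac12\epsilon^2\,\mathbb EU_\eta^2+O(\epsilon^2/m).\tag{6}$$

**Central columns that are not free.** Suppose that $\eta$ disagrees with $\chi$ in some such column. By Lemma 3, correcting all these entries raises the linear term of (6) by at least $2\epsilon m^{-0.51}$. The later terms are $O(\epsilon^2m^{1.04})=O(\epsilon/m)$, so $Z$ increases.

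**Free columns.** The remaining candidates are the series $\eta^z$, for $z\in\{\pm1\}^n$, that have $\eta^z_{j_a}=(-1)^az_a$ and agree with $\chi$ elsewhere. Substitute $U_{\eta^z}=U_\chi+\sum_a(-1)^az_aS_{j_a}$ into (6). With $C$ independent of $z$, Lemmas 2 and 4 give

$$\begin{aligned}Z(\eta^z)&=C+\epsilon\sum_a(-1)^az_a(h_{j_a}+\epsilon\beta_a)+\epsilon^2\sum_{a<b}(-1)^{a+b}z_az_b\,\mathbb E[S_{j_a}S_{j_b}]+O(\epsilon^2/m)\\&=C+\frac{\kappa^2\epsilon^2}{K}\sum_{a<b}z_az_b\langle v_a,v_b\rangle+O(\epsilon^2n^2m^{-0.07}).\end{aligned}$$

Let $\mathrm{cut}(z)$ be the number of edges cut by $z$. By (3), the last sum is $2H\,\mathrm{cut}(z)-H|E|+O(n^2)$. Put

$$\gamma=2\kappa^2H\epsilon^2/K\ \ge\ \epsilon^2/n^2,$$

and let $\eta^\circ$ be the candidate with $z=(1,\dots,1)$. Since $H\ge n^3$, uniformly in $z$,

$$Z(\eta^z)-Z(\eta^\circ)=\gamma\big(\mathrm{cut}(z)+o(1)\big).$$

Both values of $Z$ are $1-O(\epsilon m^{0.52})$, and $\mathrm{cut}(z)\le n^2$. Passing to logarithms therefore gives

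$$\max_{\eta\in\{\pm1\}^{M+1}}\log Z(\eta)=\log Z(\eta^\circ)+\gamma\big(\mathrm{MC}(G)+o(1)\big).\tag{7}$$

**Choice of length.** Write $\alpha=\alpha_1/\alpha_2$ with positive integers $\alpha_1,\alpha_2$. Take $T=M+1=m^{3\alpha_2}$, so that $\nu=m^{3\alpha_1}$, and let $\epsilon=1/(2\nu)$. Put $x=(1+\sigma)/2$. For binary $y=(1+\eta)/2$ we have $k(x,y)=|\mathcal A|Z(\eta)$. With $y^\circ=(1+\eta^\circ)/2$, Proposition 1 and (7) yield

$$D^*(x)=D_{\rm GAK}(x,y^\circ)-\nu\gamma\big(\mathrm{MC}(G)+o(1)\big).$$

Given an integer $s$, compute a rational $r$ within $\nu\gamma/8$ of $D_{\rm GAK}(x,y^\circ)-\nu\gamma(s-\frac12)$. This requires only inverse-polynomial accuracy. Then $D^*(x)\le r$ if and only if $\mathrm{MC}(G)\ge s$. Evaluating a minimizer to the same accuracy also determines $\mathrm{MC}(G)$. ∎

### B.2 Proof of Theorem 2

Run the construction with $M=m$ and $\epsilon=m^{-3}$, and put $\xi=\epsilon\sigma$. At $\nu=1$ we have $k(\xi,\epsilon\eta)=|\mathcal A|Z(\eta)$ for sign vectors $\eta$. Form $x$ as in Lemma 5. That lemma, Proposition 1 and (7) give

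$$\Big|D^*(x)-RD_{\rm GAK}(\xi,\epsilon\eta^\circ)+R\gamma\big(\mathrm{MC}(G)+o(1)\big)\Big|\le1.$$

For large $n$ we have $R\gamma\ge8T/m^8$. So if $T\ge m^8$, any estimate of $D^*(x)$ with error at most $T/m^8$ determines $\mathrm{MC}(G)$.

For part 1, take $R=m^{\lceil8/\delta\rceil}$. The reduction is polynomial, and $T^{1-\delta}\le T/m^8$.

For part 2, 3-SAT reduces to Max-Cut in polynomial time. Under ETH there is therefore a rational $\zeta>0$ such that Max-Cut has no $2^{O(n^\zeta)}$-time algorithm. Take $R=2^{\lceil n^\zeta\rceil}$. Since $m=n^{O(1)}$, we have $T\ge m^8$ and, for a suitable constant $c_0$, also $\log^{c_0}T\ge m^8$. A polynomial-time algorithm with error $T/\log^{c_0}T$ would then solve Max-Cut in time $2^{O(n^\zeta)}$. ∎

### B.3 Proof of Theorem 3

The product $k_{\mathcal T}$ is the total weight of the alignments obtained by concatenating one alignment from each tile. Hence $k_{\mathcal T}\le k$.

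Conversely, cut any alignment into groups of $B$ consecutive cells, with the last group possibly shorter. Their bounding rectangles form a tiling with at most $Q=\lceil2T/B\rceil$ tiles. There are at most $\sum_{r\le Q}3^{r-1}B^{2r}\le(3B^2)^Q$ such tilings. Thus, for every $y$,

$$\max_{\mathcal T}k_{\mathcal T}(x,y)\le k(x,y)\le(3B^2)^Q\max_{\mathcal T}k_{\mathcal T}(x,y).$$

So a joint maximizer of $\langle w,y\rangle+\nu\log k_{\mathcal T}$ has the stated error.

For a fixed tiling, Proposition 1 lets us take every $y_j$ in $X$. A column interior to a tile $I\times J$ meets no other tile, so its value can be taken in $X_I$. Algorithm 1 enumerates exactly these choices. It enforces agreement on shared columns and counts each term $w_jy_j$ once. Its graph is acyclic and has $(B+2)^BT^{O(1)}$ arcs.

For $B=1$, tilings are alignments, so $\max_{\mathcal T}\nu\log k_{\mathcal T}=-D_{\rm DTW}$. ∎

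In the bit model, computing each arc weight to accuracy $\nu/T$ adds only $O(\nu)$ to the error.

### B.4 Proof of Lemma 1

Let $N(i,j)$ be the Delannoy number, which counts paths from $(0,0)$ to $(i,j)$. Set it to zero for negative arguments. Its standard generating function, and the recurrence obtained by differentiating it, are

$$\sum_iN(i,j)z^i=\frac{(1+z)^j}{(1-z)^{j+1}},\qquad(i+1)N(i+1,j)=(2j+1)N(i,j)+iN(i-1,j).\tag{8}$$

Since $2\rho+\rho^2=1$, we can define a walk that takes the steps $(1,0),(0,1),(1,1)$ with probabilities $\rho,\rho,\rho^2$. It visits $(i,j)$ with probability $P(i,j)=\rho^{i+j}N(i,j)$. Conditioned on visiting $(M,M)$, its path to that cell is a uniform alignment. Hence

$$p_{ij}=P(i,j)\,P(M-i,M-j)/P(M,M).\tag{9}$$

By (8), $P(\cdot,j)/\kappa$ is the law of a sum of independent variables $Y_0+Y_1+\dots+Y_j$. Here $Y_0$ is geometric, with $\Pr(Y_0=t)=(1-\rho)\rho^t$. Each other term is the sum of such a geometric variable and an independent Bernoulli variable of mean $\rho/(1+\rho)$. These terms have mean $1$, variance $\sqrt2$ and lattice span $1$.

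We use the local Edgeworth expansion (Petrov 1975, Chapter VII, Theorem 13). Consider a sum of $j$ i.i.d. integer variables with maximal span $1$ and finite fourth moment, and let $s^2$ be its variance. Its mass at displacement $u$ from its mean is, uniformly in $u$,

$$s^{-1}\varphi(u/s)+s^{-2}\varphi_1(u/s)+O(j^{-3/2}).$$

Here $\varphi$ is the standard normal density and $\varphi_1$ is a fixed polynomial times $\varphi$. By Taylor's theorem, averaging over $Y_0$ only changes this polynomial. Thus

$$P(j+u,j)=\kappa F_j(u)+O(j^{-3/2}),\qquad F_t(u)=\frac{\varphi(u/s_t)}{s_t}+\frac{\varphi_1(u/s_t)}{s_t^2},\qquad s_t^2=\sqrt2\,t.\tag{10}$$

In particular, $P(M,M)\asymp M^{-1/2}$. Also, uniformly in $i$, we have $P(i,j)=O(j^{-1/2})$ and $|P(i+1,j)-P(i,j)|=O(1/j)$.

**(a)** Conditioning multiplies probabilities by $O(\sqrt M)$, so it suffices to consider the unconditioned walk. Its offset has independent centered increments bounded by $1$. By Hoeffding's inequality and a union bound, two things hold during the first $3m$ steps, except with negligible probability:

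- The offset stays within $V/2$ of zero.
- The offset changes by at most $m^{0.27}$ over any stretch of at most $5m^{0.52}$ steps.

The first implies that these steps cover all columns $j\le m$. It also implies that any two cells in central columns are at most $4m^{0.52}+V$ steps apart. Finally, the probability of $\lfloor\log^2m\rfloor$ consecutive equal nondiagonal steps among the first $2M$ steps is negligible.

**(b)** Put $\Psi(u,t)=\kappa F_t(u)F_{M-t}(-u)/F_M(0)$. For $t=m/2+O(m^{0.52})$ we have $M-t\asymp M\ge m$. In this range, (9) and (10) give $p_{j+u,j}=\Psi(u,j)+O(m^{-3/2})$. Differentiation gives $\partial_t\Psi=O(m^{-3/2})$ and $\partial_t\partial_u\Psi=O(m^{-2})$.

The Gaussian part of $\Psi(u,m/2)$ is exactly $\kappa g(u)$. The terms involving $\varphi_1$ are $O(m^{-1})$, and their $u$-derivatives are $O(m^{-3/2})$. Therefore

$$\Psi-\kappa g=O(m^{-0.98}),\qquad\partial_u(\Psi-\kappa g)=O(m^{-1.48}).$$

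It follows that $e_{ij}=O(m^{-0.98})$ and $e_{i,j+1}-e_{ij}=O(m^{-1.48})$. Sum these bounds over $|i-j|\le V$. The other terms are negligible by (a) and the Gaussian tail bound.

**(c)** Suppose that $\Lambda$ refers to a column $j'<j$. By (8), the number of paths to $(i,j)$ with one marked cell in column $j'$ is

$$\sum_{i'}N(i',j')N(i-i',j-j')=[z^i]\frac{(1+z)^j}{(1-z)^{j+2}}=\sum_{t\ge0}N(i-t,j).$$

So $\mathbb E[I_{ij}\Lambda]$ is obtained from (9) by replacing $P(i,j)$ with

$$\sum_{t\ge0}\rho^tP(i-t,j)=\kappa P(i,j)+O(1/m).$$

The remaining ratio in (9) is $O(1)$, which proves this case. For $j'>j$, apply the same identity to the second factor of (9). The error is then $O(1/M)\,P(i,j)/P(M,M)=O(1/m)$. Rows follow by symmetry.

**(d)** The number $N(i,j)$ is nondecreasing in $i$. When $i/j\to1$, the recurrence in (8) therefore gives

$$2-o(1)\le N(i+1,j)/N(i,j)\le3+o(1).$$

Applying this to both factors of (9) gives $p_{i\pm1,j}/p_{ij}\ge2/3-o(1)$. ∎

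### B.5 Proof of Lemma 2

All one-cell and two-cell probabilities are ratios of products of Delannoy numbers. So $h_j$ and $\beta_a$ can be computed exactly in polynomial time.

The initial series satisfies $\sigma_{j_a+u}=-\sigma_{j_a-u}$ for $0<|u|\le V$. Lemma 1(b) therefore gives $h_{j_a}=O(m^{-0.47})$.

Flipping an untouched entry $i$ in the margin of $a$ changes $h_{j_a}$ by $-2\chi_ip_{i,j_a}$. It changes the other $h_{j_b}$ negligibly. Since $\chi$ has opposite signs on the two sides of the window, we can move $h_{j_a}$ in either direction.

**Coarse stage.** Let $\theta=2p_{j_1+W,j_1}\asymp m^{-0.6}$. By (4) and Lemma 1(b), each flip with $W<|i-j_a|\le W+\ell+1$ has an effect of size $(1+o(1))\theta$.

For each $a$, flip the entries at distances $W+1,W+2,\dots$ on the appropriate side until $|h_{j_a}|\le\theta$. No step can jump over this interval. At most $\ell$ flips are needed, because $\ell\theta\gg m^{-0.47}$. Let $\beta'_a$ be the value of $\beta_a$ after all coarse flips.

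**Fine stage.** For each $a$, let $t=|h_{j_a}+\epsilon\beta'_a|\le(1+o(1))\theta$, and choose the side on which flips reduce $t$. Let $\theta_1,\theta_2,\dots$ be the effect sizes at distances $W+\ell+1,\dots,V$ on that side. Scan them in order. Whenever $\theta_s\le t$, flip the entry and subtract $\theta_s$ from $t$. Stop once $t\le\epsilon/m$.

The inequality $t<2\theta_s$ holds before every step $s$. It holds for $s=1$, and after step $s$ we have $t<\theta_s\le2\theta_{s+1}$ by Lemma 1(d). The last $\theta_s$ is negligible by Lemma 1(a), so the scan reaches its stopping condition. Each flip at least halves $t$, so there are $O(\log m)$ flips for each $a$.

The resulting series is admissible and has $|h_{j_a}+\epsilon\beta'_a|\le2\epsilon/m$ for all $a$. Throughout this stage, every $h_{j_a}$ is $O(m^{-0.6})$.

**Drift of $\beta_a$.** It remains to show that $\beta_a$ stays close to $\beta'_a$. Consider one fine flip, at a row $i$ in any margin. Write $S,U$ for $S_{j_a},U_\chi$ before the flip and $S',U'$ after it. Then

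$$S'U'-SU=(S'-S)U'+S(U'-U).$$

We have $|S'-S|=2I_{i,j_a}$ and $p_{i,j_a}=O(m^{-0.6})$. By (5), the first term has expectation $O(m^{-0.08})$.

For the second term, $U'-U=-2\chi_i\sum_j\chi_jI_{ij}$. If $\chi_j\ne\chi_i$, then $|j-i|>W$. By symmetry, (4) and Lemma 1(b), the expected number of such cells in row $i$ is $O(m^{-0.1})$. With $\Lambda$ the number of cells in row $i$, we obtain

$$\mathbb E[S(U'-U)]=-2\,\mathbb E[S\Lambda]+O(m^{-0.1}\log^2m).$$

Expand $S=\sum_{i'}\sigma_{i'}I_{i',j_a}$, and apply Lemma 1(c) to the rows $i'\ne i$ within $V$ of $j_a$. Row $i$ contributes $O(m^{-0.6}\log^2m)$, and the remaining rows contribute negligibly. This gives

$$\mathbb E[S\Lambda]=\kappa h_{j_a}+O(V/m)=O(m^{-0.49}).$$

Each fine flip thus changes $\beta_a$ by $O(m^{-0.08})$. The total change is $O(nm^{-0.08}\log m)=o(m^{-0.07})$. ∎

### B.6 Proof of Lemma 3

Put $\bar\sigma_i=\chi_i/K$ in the windows and $\bar\sigma_i=\chi_i$ elsewhere. Each $v_a$ has mean $1/K$, so the partial sums of $\sigma-\bar\sigma$ are $O(nK\ell)=O(m^{0.36})$.

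The first and second differences of $g$ have $\ell_1$ norms $O(m^{-1/2})$ and $O(m^{-1})$. Let $\Delta_j=h_j-\kappa(g*\bar\sigma)(j)$. For central $j$, summation by parts and Lemma 1(b) give

$$\Delta_j=O(m^{-0.14}),\qquad\Delta_{j+1}-\Delta_j=O(m^{-0.64}).$$

By odd symmetry, $(g*\bar\sigma)(j_a)$ is negligible. Hence $\Delta_{j_a}=O(1/m)$.

Let $j_a$ be a free column nearest to $j$. Put $d=|j-j_a|\ge1$ and $\mu=\min(1,d/\sqrt m)$. The preceding bounds imply $\Delta_j=O(m^{-0.14}\mu)$.

No other window comes within $V$ of $j$. On that range, $\bar\sigma$ agrees with a bounded function that is odd about $j_a$. On the side containing $j$, this function has sign $\chi_j$ and magnitude at least $1/K$. Pairing $j_a+u$ with $j_a-u$ gives, up to a negligible error,

$$\chi_j(g*\bar\sigma)(j)\ge\frac1K\sum_{u\ge1}\big(g(u-d)-g(u+d)\big)=\frac1K\sum_{-d<u\le d}g(u)=\Omega(\mu/K).$$

Since $K<m^{0.005}$ and $\mu\ge m^{-1/2}$, we conclude that $\chi_jh_j=\Omega(m^{-0.505})$. ∎

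### B.7 Proof of Lemma 4

For an integer $u$, put $f(u)=(-1)^{a+b}v_a(t)v_b(t)$, where $t=\lfloor|u|/\ell\rfloor\bmod K$.

Call $u$ *safe* if $|u|<W-m^{0.27}$ and its distance from $\ell\mathbb Z$ exceeds $m^{0.27}$. The offsets that fail the second condition form a set of period $\ell$ and density $O(m^{-0.08})$. Its mass under $g$ is $O(m^{-0.08}+\ell/\tau)$. Together with (4) and Lemma 1(b), this shows that column $j_a$ contains an unsafe offset with probability $O(m^{-0.08})$.

Suppose that $\mathcal G$ holds and all offsets in column $j_a$ are safe. If $u$ is one of them, every offset in column $j_b$ lies inside the window and strictly between the same two multiples of $\ell$ as $u$. With $\Lambda$ the number of cells in column $j_b$, it follows that

$$S_{j_a}S_{j_b}=\Lambda\sum_{|u|\le V}f(u)I_{j_a+u,j_a}.$$

On $\mathcal G$, both sides are at most $\log^4m$ in absolute value. Taking expectations and using Lemma 1(c) and (b) gives

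$$\mathbb E[S_{j_a}S_{j_b}]=\kappa^2\sum_uf(u)g(u)+O(m^{-0.08}\log^4m).$$

The function $f-(-1)^{a+b}\langle v_a,v_b\rangle/K$ sums to $O(K\ell)$ over any interval, and $\sum_ug(u)=1+O(1/\tau)$. Summation by parts therefore gives

$$\sum_uf(u)g(u)=(-1)^{a+b}\langle v_a,v_b\rangle/K+O(K\ell/\tau).$$

Both errors are $O(m^{-0.07})$. ∎

### B.8 Proof of Lemma 5

**Strict concavity.** Let $L(t)=\log N(m,t)$ for integers $t\ge0$. By (8), $N(m,\cdot)$ is a convolution of log-concave sequences without internal zeros, so $L$ is concave.

Laplace's integral for the central Delannoy numbers is

$$N(m,m)=\frac1\pi\int_0^\pi(3+2\sqrt2\cos\vartheta)^m\,d\vartheta.$$

The base lies in $(0,\rho^{-2}]$, so $N(m-1,m-1)\ge\rho^2N(m,m)$. Since $N(m,m)=2N(m,m-1)+N(m-1,m-1)$, it follows that $N(m,m-1)\le\rho N(m,m)$. The recurrence in (8) now gives

$$\frac{N(m,m-1)\,N(m,m+1)}{N(m,m)^2}\le\frac{\rho(2m+1+m\rho)}{m+1}=\frac{m+\rho}{m+1}\le e^{-1/(2m)}.$$

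With $\lambda=(L(m+1)-L(m-1))/2$, concavity yields

$$L(t)\le L(m)+\lambda(t-m)-\frac1{4m}\qquad(t\ne m).$$

**One block.** Let $k^*=e^{-D^*(\xi)}\ge k(\xi,\xi)\ge1$. Every alignment of $\xi$ with itself costs at most $2m^{-3}(2m+1)\le1/(4m)$. Hence $\log k^*\ge L(m)-1/(4m)$. For any series $y'$ of length $t+1$, we get

$$\log k(\xi,y')\le\log k^*+\lambda(t-m).\tag{11}$$

For $t=m$ this is the definition of $k^*$. For $t\ne m$ it follows from $k(\xi,y')\le N(m,t)$.

**All blocks.** Concatenating suitably translated maximizers for $\xi$ gives $\max_yk(x,y)\ge(k^*)^R$.

For the converse, Proposition 1 gives a maximizer $y$ that uses only values of $x$. Call a value *low* if it is near $0$ and *high* if it is near $4T$. Alignments that pair a low value with a high one contribute at most $3^{2T}e^{1-4T}\le1$ in total.

If any other alignment exists, then $y$ consists of exactly $R$ alternating low and high blocks, in the same order as $x$. Their lengths $t_s+1$ satisfy $\sum_st_s=Rm$. Each such alignment passes between consecutive pairs of blocks by a diagonal step. Their total weight is therefore the product of the $R$ block kernels. The kernel is unchanged when both series are translated by the same amount, so (11) bounds this product by $(k^*)^R$.

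Thus $(k^*)^R\le\max_yk(x,y)\le(k^*)^R+1\le2(k^*)^R$. Taking logarithms completes the proof. ∎
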